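# The Price of a Heavy Reviewing Load in Incentive-Compatible Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the $\alpha$-classification problem of Babichenko, Dean and Tennenholtz, agents give each other real-valued reviews. An incentive-compatible (IC) mechanism tries to identify the top $\alpha$ fraction of them, together with anyone tied at the cutoff. We ask how the best worst-case quality of a probabilistic IC mechanism deteriorates when every agent may review a fraction $\delta$ of the population.

We show that for all $\alpha,\delta\in(0,1)$ the best quality falls short of $\alpha$ by $\Theta(1)\cdot(1-\alpha)\,\alpha^{\Theta(1/\delta)}$, with absolute implied constants. The price of the load is thus positive for every $\delta>0$, but it vanishes faster than any power of $\delta$. For an infinite family of heavy loads we find the exact optimum: if $\delta=(1-1/r)(1-\alpha)\le\alpha/2$ for an integer $r\ge2$, the best quality is $1-\frac{2r}{r+1}(1-\alpha)$.

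## 1 Introduction

Communities often evaluate their own members, and sometimes each member evaluates a sizeable share of the others. For example:

1. Applicants to a specialised funding call each grade a batch of the competing proposals.
2. Employees of a department rate all the colleagues they worked with during the year.
3. Students in a seminar grade every presentation that they attended.

When the top-rated members are rewarded, a reviewer may gain by marking others down. An incentive-compatible (IC) mechanism prevents this by making each agent's classification independent of her own reviews. The more reviews she writes, the less the mechanism may know when it classifies her. We ask how much accuracy this costs.

Babichenko, Dean and Tennenholtz [3] introduced a model for this setting. The goal is to recognise the top $\alpha$ fraction of $n$ agents. The *quality* of a mechanism is the worst-case fraction of correct classifications minus the fraction of wrong ones. They achieve quality $\alpha$ when each agent writes $o(n)$ reviews. When each agent may write $\delta n$ reviews, their results place the best quality $Q(\alpha,\delta)$ of a probabilistic mechanism in the range

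$$\max\{\alpha-\delta,\ 2\alpha-1,\ 0\}\ \le\ Q(\alpha,\delta)\ \le\ \min\Big\{\tfrac{1+\alpha}{2},\ 1-\min\{\delta,\,2(1-\alpha)\}\Big\}.\tag{1}$$

We call $\alpha-Q(\alpha,\delta)$ the *price* of the load $\delta$. According to (1), the price of a small load could be as high as $\delta$, or there could be no price at all.

### 1.1 Our contribution

We show that neither is the case. For all $\alpha,\delta\in(0,1)$,

$$\alpha-Q(\alpha,\delta)=\Theta(1)\cdot(1-\alpha)\,\alpha^{\Theta(1/\delta)},$$

with absolute implied constants, which we have not optimised (Theorem 1). Every positive load has a positive price, and for fixed $\alpha$ this price is $e^{-\Theta(1/\delta)}$ as $\delta\to0$.

The reason is that quality $\alpha$ amounts to meeting a quota. Suppose that about $(1-\alpha)n$ agents are tied for last place, so that if one more agent joins the tie, all of them become worthy. If they all review that agent, a mechanism of quality $\alpha$ must reject half of them. It also must not reject more agents when the tie grows, although no single decision may depend on the size of the tie. We show that such a quota can be met up to an exponentially small error on every network, and no better on a suitable tree of cliques.

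For heavy loads we give a simple mechanism which improves the lower bound in (1) whenever $\delta<\min\{\alpha,1-\alpha\}$. It is exactly optimal when $\delta=(1-1/r)(1-\alpha)\le\alpha/2$ for an integer $r\geq2$ (Theorem 2). The table gives some examples.

| $(\alpha,\delta)$ | Range given by (1) | Value of $Q(\alpha,\delta)$ |
|---|---|---|
| $(1/2,\ 1/4)$ | $[1/4,\ 3/4]$ | $1/3$ |
| $(2/3,\ 1/6)$ | $[1/2,\ 5/6]$ | $5/9$ |
| $(2/3,\ 2/9)$ | $[4/9,\ 7/9]$ | $1/2$ |
| $(2/3,\ 1/4)$ | $[5/12,\ 3/4]$ | $7/15$ |

Our mechanisms are probabilistic. Our impossibilities hold for probabilistic mechanisms, and hence also for deterministic ones.

### 1.2 Related work

The closest work is [3], and we know of no later published improvement of (1). Besides the model, we borrow two ideas from it: singling out the agents who are unworthy whatever they report, and letting one widely reviewed agent decide the status of a large tie. Other related work belongs to two lines.

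(a) *Impartial selection.* Here the goal is to select a given number of highly rated agents [1, 2, 5, 7, 8], or to rank the agents [12]. The objectives differ from ours. Our mechanisms use random sets of agents with few reviews among them, in the spirit of the partition method of Alon et al. [1] and the permutation mechanism of Fischer and Klimm [5].

(b) *Budget balance.* Balancing a Groves mechanism also requires controlling a sum in which each term ignores part of the input. Walker [11] ruled out exact balance using an alternating sum over a cube of profiles. Moulin [10] and Guo and Conitzer [6] showed that in certain auctions the imbalance can be made exponentially small in the number of bidders. Theorem 1 exhibits a similar phenomenon without money, with $1/\delta$ in the role of the number of bidders. The last step in the proof of Proposition 5 is a weighted version of the cube argument.

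*Paper organization.* Section 2 contains the model and the two theorems. Section 3 proves the impossibilities and Section 4 constructs the mechanisms. Section 5 lists what remains open.

## 2 Model and main results

We use the model of [3]. A network is a directed graph without loops on $N=[n]$, with edge weights in $[-1,1]$. The weight of $(x,y)$ is the review of $y$ by $x$. We write $N_x$ for the set of agents reviewed by $x$, and $\mathcal G(n,\Delta)$ for the networks with $|N_x|\le\Delta$ for all $x$. Throughout, $\alpha,\delta\in(0,1)$ are fixed, $n$ is large, and

$$\Delta=\lfloor\delta n\rfloor,\qquad L=n-\lceil\alpha n\rceil .$$

The *score* $s_x$ is the average weight on the in-edges of $x$, or $0$ if there are none. An agent is *worthy* if fewer than $\alpha n$ agents have a strictly higher score. Put

$$a(x)=|\{y:s_y<s_x\}|,\qquad b(x)=|\{y:s_y\le s_x\}|.$$

The set of unworthy agents is then $U=\{x:b(x)\le L\}$, and

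$$b(x)\le|U|\le L\quad\text{for every }x\in U.\tag{2}$$

A (probabilistic) *mechanism* assigns to every network and every agent $x$ a probability $q_x$ of being *rejected*, that is, classified as unworthy. It is *IC* if, for each fixed edge set, $q_x$ does not depend on the weights of the out-edges of $x$. Its *error* on a network is the expected number of misclassified agents,

$$\sum_{x\in U}(1-q_x)+\sum_{x\notin U}q_x .$$

The coincidence measure of [3] equals $1-\frac2n\cdot\text{error}$. Let $e_n$ be the infimum, over IC mechanisms, of the worst-case error on $\mathcal G(n,\Delta)$, and let

$$Q(\alpha,\delta)=\liminf_{n\to\infty}\Big(1-\frac{2e_n}{n}\Big).$$

All our bounds hold equally with $\limsup$. We translate errors into prices by the identity

$$\alpha-\Big(1-\frac{2e_n}{n}\Big)=\frac{2e_n-L}{n}+o(1).\tag{3}$$

In particular, quality $\alpha$ corresponds to error $L/2$.

For a fixed edge set, a *rule* maps score vectors $s$ to rejection probabilities $q(s)\in[0,1]^N$. The rule is *blind* if $q_x(s)=q_x(s')$ whenever $s$ and $s'$ agree outside $N_x$. The reviews of $x$ affect only scores in $N_x$, so choosing a blind rule for every edge set gives an IC mechanism.

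### 2.1 Main results

Our first theorem covers the whole range of parameters.

**Theorem 1.** *Let $c=1/25000$. For all $\alpha,\delta\in(0,1)$,*

$$\tfrac1{216}(1-\alpha)\,\alpha^{86/\delta}\ \le\ \alpha-Q(\alpha,\delta)\ \le\ 3(1-\alpha)\,\alpha^{c/\delta}.$$

*Proof.* For the left inequality, apply Proposition 5 with the smallest admissible $t$. It satisfies $t\le1+16(1-\alpha)/\delta\le17/\delta$, so $\alpha^t\ge\alpha^{17/\delta}$. Since $16\ln72<69$ and $e^{-(1-\alpha)}\ge\alpha$, we also have $72^{-t}\ge\alpha^{69/\delta}/72$.

For the right inequality we use (3) and consider three cases.

*Case I: $\alpha\ge1/784$.* By Proposition 8, the price is at most $3(1-\alpha)\exp\big(-\frac{1-\alpha}{3240\,\delta}\big)$. By convexity, $\ln(1/\alpha)\le7(1-\alpha)$ in this range, and $7\cdot3240<1/c$.

*Case II: $\alpha<1/784$ and $\delta\le1/960$.* By Proposition 9, the price is at most $2(1-\alpha)(28\alpha)^{\lfloor1/(480\delta)\rfloor}$. Since $28\alpha\le\sqrt\alpha$, this is at most $2(1-\alpha)\alpha^{1/(1920\delta)}$.

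*Case III: $\alpha<1/784$ and $\delta>1/960$.* Tossing a fair coin for every agent gives quality $0$. So the price is at most $\alpha\le2(1-\alpha)\alpha^{c/\delta}$. ∎

Since $(1-\alpha)\alpha^{K-1}\le1/K$ for $K\ge1$, Theorem 1 implies that $Q(\alpha,\delta)\ge\alpha/2$ for *every* $\alpha$ once $\delta\le c/6$. Reviews can therefore be useful even if each agent reviews far more than $\alpha n$ others. For $\alpha\le\min\{\delta,1/2\}$, the lower bound in (1) is zero.

Our second theorem gives exact values.

**Theorem 2.** *If $\delta<1-\alpha$, then*

$$\alpha-Q(\alpha,\delta)\le\frac{(1-\alpha)\,\delta}{2(1-\alpha)-\delta}.$$

*Equality holds if $\delta=(1-1/r)(1-\alpha)\le\alpha/2$ for an integer $r\ge2$. In that case $Q(\alpha,\delta)=1-\frac{2r}{r+1}(1-\alpha)$.*

*Proof.* The inequality follows from Proposition 6 and (3). For the stated values of $\delta$, we have $L^2/(2L-\Delta)=\frac r{r+1}L+O(1)$, which matches Proposition 4. ∎

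For $\alpha\ge2/3$, the condition $\delta\le\alpha/2$ holds for every $r$.

## 3 Impossibilities

When an IC mechanism classifies $x$, it may use what other reviewers said about the agents in $N_x$. We first show that this does not help in the worst case. As in additive secret sharing, we mask each score by noise which cancels only when all its reviews are added up.

**Lemma 3.** *Suppose an IC mechanism has error at most $e^*$ on $\mathcal G(n,\Delta)$. Let $E$ be an edge set with out-degrees at most $\Delta-1$, and let $\mathcal S\subset\mathbb Z^N$ be finite. Then there is a rule on $\mathcal S$ which is blind for $E$ and has error at most $e^*$ on every $s\in\mathcal S$.*

*Proof.* Let $E'$ be the union of $E$ with a directed cycle through all the agents, so that everyone is reviewed. Let $\Lambda$ be the lattice of integer vectors $(\zeta_{xy})_{(x,y)\in E'}$ with $\sum_x\zeta_{xy}=0$ for every $y$. Fix a basis of $\Lambda$, and let $F_K$ be the set of lattice vectors whose coordinates in this basis lie in $[-K,K]$.

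For $s\in\mathcal S$ and $\zeta\in F_K$, let $G(s,\zeta)$ be the network on $E'$ with weights $\varepsilon_K(s_y+\zeta_{xy})$. Here $\varepsilon_K>0$ is small enough that all these weights lie in $[-1,1]$. The score vector of $G(s,\zeta)$ is $\varepsilon_Ks$. Let $q^K_x(s)$ be the mechanism's probability of rejecting $x$ in $G(s,\zeta)$, averaged over $\zeta\in F_K$. Then $q^K$ has error at most $e^*$ on every $s\in\mathcal S$.

Suppose $s,s'\in\mathcal S$ agree outside $N_x$. Define $\theta\in\Lambda$ by $\theta_{x'y}=s_y-s'_y$ for all edges with $x'\ne x$, choosing the entries $\theta_{xy}$ so that the sums vanish. The networks $G(s,\zeta)$ and $G(s',\zeta+\theta)$ differ only on out-edges of $x$. By IC,

$$|q_x^K(s)-q_x^K(s')|\le\frac{|F_K\,\triangle\,(F_K+\theta)|}{|F_K|}\xrightarrow[K\to\infty]{}0 .$$

Any limit point of the sequence $q^K$ is the required rule. ∎

We start with the bound for heavy loads. The sets $A$ and $B$ below play a version of Cover's game of guessing which of two numbers is larger [4].

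**Proposition 4.** *If $\delta=(1-1/r)(1-\alpha)\le\alpha/2$ for an integer $r\ge2$, then $e_n\ge\frac r{r+1}L-O(1)$.*

*Proof.* Let $m$ be the largest integer with $rm\le L$ and $(r-1)m\le\Delta-1$. Then $m=L/r-O(1)$. Take disjoint sets $P_1,\dots,P_r$ of size $m$, a set $C$ of size $L+1-rm$, and sets $A,B$ of size $(r-1)m-1$. Together they contain at most $L+2\Delta\le n$ agents. Every agent in $P_i$ reviews all of $P_j$ for each $j\ne i$. Every agent in $A$ reviews all of $B$, and vice versa.

Let $(\sigma,\tau)$ be uniform among the $2(K-1)$ pairs in $\{1,\dots,K\}^2$ with $|\sigma-\tau|=1$. We define random score vectors $s^0,\dots,s^r$. In each of them, $A$ has score $\sigma$ and $B$ has score $\tau$. The agents with score $0$ are $C\cup P_1\cup\dots\cup P_r$ in $s^0$, and $C\cup P_i$ in $s^i$ for $i\ge1$. All remaining agents have score $K+1$.

In $s^0$ there are $L+1$ agents in last place, so everyone is worthy. In $s^i$ with $i\geq1$, the unworthy agents are $C$, $P_i$ and the lower of $A$ and $B$, which are exactly $L$ agents.

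Take an IC mechanism with worst-case error $e^*$, and apply Lemma 3. An agent in $P_i$ is treated identically in $s^0$ and $s^i$ but has opposite status in them. Her two error probabilities therefore sum to $1$.

In $s^i$ with $i\ge1$, the treatment of an agent in $A$ depends only on $\sigma$. For each $\sigma\in\{2,\dots,K-1\}$, her error probabilities at $\tau=\sigma\pm1$ sum to $1$. So her expected error is at least $\frac{K-2}{2(K-1)}$, and the same holds for the agents in $B$. Summing over $s^0,\dots,s^r$ gives

$$(r+1)e^*\ge rm+r\big((r-1)m-1\big)\frac{K-2}{K-1}.$$

Letting $K\to\infty$, we get $(r+1)e^*\ge r^2m-r=rL-O(1)$. ∎

Next we show that every load has a positive price.

**Proposition 5.** *Let $t=2^h-1$ for an integer $h\ge1$, and suppose $t\ge8(1-\alpha)/\delta$. Then*

$$\alpha-Q(\alpha,\delta)\ge\frac{1-\alpha}{3}\Big(\frac{\alpha}{72}\Big)^t .$$

*Proof.* **The network.** Arrange $1,\dots,t$ in a complete binary tree with root $1$. Let $n_i$ be the number of nodes in the subtree rooted at $i$. Counting by levels,

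$$\prod_in_i\le\prod_{l=1}^h2^{\,l\,2^{h-l}}=2^{\,2^{h+1}-h-2}\le4^t.\tag{4}$$

Put $m=\lfloor L/t\rfloor$, $u=\lfloor\alpha m/3\rfloor$ and $v=\lfloor u/t\rfloor$. Take disjoint sets $V_1,\dots,V_t$ of size $m+2u$, sets $D_1,\dots,D_t$ of size $v$, and a set $P$ of size $L+1-tm\in[1,t]$. Together they contain at most $L+1+3tu\le L+1+\alpha L\le n$ agents. Write $V=\bigcup V_i$ and $D=\bigcup D_i$. The edges are as follows.

- An agent in $V_i$ reviews the rest of $V_i$, all of $V_j$ for every tree neighbour $j$ of $i$, and all of $D\cup P$.
- An agent in $D_i$ reviews all of $V_i\cup P$ and, if $i$ has a parent $j$, all of $V_j$.

The out-degrees are at most $4(m+2u)+u+t\le7m+t\le\frac78\delta n+t\le\Delta-1$.

Take an IC mechanism with worst-case error $e^*$, and let $q$ be the blind rule on $\{0,1\}^N$ given by Lemma 3. Put $\eta=e^*-tm/2$, so that $2\eta=2e^*-L+O(1)$. We bound $\eta$ from below.

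**Step 1: the quota.** For $Z\subseteq V\cup D$, let $s^Z$ be $0$ on $Z\cup P$ and $1$ elsewhere. Define

$$g_x(Z)=q_x(s^Z)-\tfrac12,\qquad\Gamma(Z)=\sum_{x\in Z}g_x(Z).$$

If $|Z|\ge tm$, everyone is worthy in $s^Z$. Hence $\sum_{x\in Z}q_x(s^Z)\le e^*$, that is,

$$\Gamma(Z)\le\eta-\tfrac12(|Z|-tm)\qquad\text{if }|Z|\ge tm.\tag{5}$$

If $|Z|=tm$, raise the score of one member of $P$ to $1$. The agents in $Z$ become unworthy, and by blindness their rejection probabilities do not change. Hence $\sum_{x\in Z}(1-q_x(s^Z))\le e^*$. Together with (5), this gives

$$|\Gamma(Z)|\le\eta\qquad\text{if }|Z|=tm.\tag{6}$$

In particular, $\eta\ge0$.

**Step 2: a cube of profiles.** Let $u_1=v$ and $u_i=u$ for $i\ne1$. For $\xi\in\{0,1\}^t$, put

$$z_i(\xi)=m-u_i\xi_i+\sum_{j\text{ child of }i}u_j\xi_j .$$

Then $0\le z_i(\xi)\le|V_i|$ and $\sum_iz_i(\xi)=tm-v\xi_1$. Choose a uniformly random subset of size $z_i(\xi)$ from each $V_i$, independently, and let $Z_\xi$ be their union. Define

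$$\Phi(\xi)=\mathbb E\,\Gamma(Z_\xi),\qquad\Psi_i(\xi)=\mathbb E\sum_{x\in D_i}g_x(Z_\xi\cup D_i).$$

The agents in $V$ review all of $D$, so $\mathbb E\,\Gamma(Z_\xi\cup D_i)=\Phi(\xi)+\Psi_i(\xi)$. The variable $\xi_i$ affects only the blocks of $i$ and of its parent, and $D_i$ reviews these blocks. Hence $\Psi_i$ does not depend on $\xi_i$. From (5) and (6), for every $i$:

- if $\xi_1=0$, then $|\Phi(\xi)|\le\eta$ and $\Phi(\xi)+\Psi_i(\xi)\le\eta-v/2$;
- if $\xi_1=1$, then $|\Phi(\xi)+\Psi_i(\xi)|\le\eta$.

Let $\Phi^\circ=\Phi(1,0,\dots,0)$. The first item gives $\Psi_1(1,0,\dots,0)=\Psi_1(0,\dots,0)\le2\eta-v/2$. The second item then gives

$$\Phi^\circ\ge v/2-3\eta.\tag{7}$$

The second item also shows that, on the face $\xi_1=1$, flipping any other coordinate changes $\Phi$ by at most $2\eta$. Therefore

$$|\Phi(\xi)-\Phi^\circ\xi_1|\le2t\eta\qquad\text{for all }\xi\in\{0,1\}^t.\tag{8}$$

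**Step 3: extrapolating to an empty tie.** Let $x\in V_i$. By blindness, $g_x(Z_\xi\cup\{x\})$ depends only on the sets $Z_\xi\cap V_j$ for which $j$ is neither $i$ nor a neighbour of $i$. It is therefore independent of the event $x\in Z_\xi$, whose probability is $z_i(\xi)/|V_i|$. Thus

$$\Phi(\xi)=\sum_iz_i(\xi)\,\phi_i(\xi),\qquad\text{where}\quad\phi_i(\xi)=\frac1{|V_i|}\sum_{x\in V_i}\mathbb E\,g_x(Z_\xi\cup\{x\}).$$

The variables that appear in $z_i$ affect only the blocks of $i$ and of its neighbours, so $\phi_i$ does not depend on them. Write $\phi_i$ as a multilinear polynomial in the remaining variables. The formula above then extends $\Phi$ to a *multilinear* polynomial on $\mathbb R^t$.

Let $\xi^*_i=n_im/u_i\geq1$. Since $n_i=1+\sum_{j\text{ child of }i}n_j$, every $z_i$ vanishes at $\xi^*$. Hence $\Phi(\xi^*)=0$.

By interpolation in each coordinate, any multilinear polynomial $R$ satisfies

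$$|R(\xi^*)|\le\max_{\{0,1\}^t}|R|\cdot\prod_i\big(|1-\xi_i^*|+|\xi^*_i|\big)\le\max_{\{0,1\}^t}|R|\cdot\prod_i2\xi_i^*.$$

Apply this to $R=\Phi-\Phi^\circ\xi_1$ and divide by $\xi_1^*$. By (8) and (4),

$$|\Phi^\circ|\le4t\eta\prod_{i\ne1}\frac{2n_im}{u}\le4t\,4^t(2m/u)^{t-1}\eta .$$

With (7), this yields $v/2\le6t\,4^t(2m/u)^{t-1}\eta$. As $n\to\infty$, we have $2m/u\to6/\alpha$ and $v/n\to\alpha(1-\alpha)/(3t^2)$. Hence

$$\frac{2\eta}{n}\ge\frac{1-\alpha}{3t^3}\Big(\frac\alpha{24}\Big)^t-o(1).$$

The proposition follows from (3) and $t^3\le3^t$. ∎

## 4 Non-trivial mechanisms

Fix an edge set with out-degrees at most $\Delta$. We construct three blind rules.

Let $\hat a(x)$ and $\hat b(x)$ be the counts $a(x)$ and $b(x)$ taken over $N\setminus N_x$ only. A blind rule may use them for $x$, and each is below the true count by at most $\Delta$. Call $x$ *plainly unworthy* if $\hat b(x)\le L-\Delta$. Such an agent is indeed unworthy, and all three rules reject her with probability $1$. By (2),

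$$\text{if }|U|\le L-\Delta,\text{ then every unworthy agent is plainly unworthy.}\tag{9}$$

We begin with the rule for heavy loads.

**Proposition 6.** *If $\Delta<L$, there is a blind rule with error at most $L^2/(2L-\Delta)$.*

*Proof.* Let $m=L-\Delta$ and $p=L/(L+m)$. List the agents by increasing score, breaking ties by index. Call $x$ *low* if she is among the first $m$ agents after $N_x$ is deleted from the list. Every plainly unworthy agent is low. The first $m$ agents of the full list are low, and all low agents are among its first $L$.

Reject the plainly unworthy agents, reject every other low agent with probability $p$, and accept the rest. This rule is blind.

If $|U|\le m$, then by (9) only worthy low agents are misclassified, so the error is at most $pL$. If $|U|>m$, then only the first $L$ agents can be misclassified. The first $m$ of them are unworthy and are rejected with probability at least $p$, so the error is at most $L-pm$. Both bounds equal $L^2/(L+m)$. ∎

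For light loads we need to reject almost exactly $L/2$ members of a large tie $T$. The next lemma divides this quota among the members, although none of them can see all of $T$.

**Lemma 7.** *Suppose $h=\lfloor L/(36\Delta)\rfloor\ge1$. There are numbers $\pi_x(T)\in[0,1]$, defined for $x\in T\subseteq N$, such that $\pi_x(T)$ depends on $T$ only through $T\setminus N_x$. Their sum $\pi(T)=\sum_{x\in T}\pi_x(T)$ satisfies:*

*(a) $\pi(T)\le L/2$ for every $T$;*

*(b) $\pi(T)\ge\min\{L/2,\ 2|T|/3\}-Le^{-h/90}$ if $|T|\ge L/3$.*

We first derive the mechanism and then prove the lemma.

**Proposition 8.** *There is a blind rule with error at most $L/2+Le^{-h/90}$, where $h=\lfloor L/(36\Delta)\rfloor$.*

*Proof.* If $h=0$, accept everyone. Otherwise, let $T_x=\{y:s_y=s_x\}$ be the tie class of $x$, and define the blind rule

$$q_x=\begin{cases}1,&x\text{ is plainly unworthy},\\ \pi_x(T_x),&x\text{ is not plainly unworthy and }\hat a(x)\le L-2\Delta,\\0,&\text{otherwise.}\end{cases}$$

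Let $T$ be the lowest tie class whose members have $b(x)>L-\Delta$, and let $a$ be the number of agents below it. The agents below $T$ are plainly unworthy. The agents above $T$ have $\hat a(x)>L-2\Delta$, so the worthy ones among them are accepted.

*Case I: $T$ is worthy.* Only members of $T$ are misclassified, and the error is at most $\pi(T)\le L/2$.

*Case II: $T$ is unworthy.* No worthy agent is rejected, so the error is at most $L-a-\sum_{x\in T}q_x$. By the choice of $T$, we have $L-a<|T|+\Delta$. If $|T|<L/3$, the error is therefore below $L/2$.

If $|T|\ge L/3$, then $a\le L-|T|\le L-2\Delta$, so $q_x\ge\pi_x(T)$ for all $x\in T$. By Lemma 7(b), the error is at most

$$\min\{L,\ |T|+\Delta\}-\min\{L/2,\ 2|T|/3\}+Le^{-h/90}.$$

The difference of the two minima is at most $L/2$ when $|T|\ge3L/4$. Otherwise it is at most $|T|/3+\Delta\le L/2$. ∎

*Proof of Lemma 7.* Every induced subgraph has average in-degree at most $\Delta$. So we can order the agents by repeatedly removing one whose in-degree in the remaining graph is at most $\Delta$, as in a degeneracy ordering [9]. In this order, every agent is reviewed by at most $\Delta$ later agents.

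Let $p=2h/L\le1/(18\Delta)$, and let $S$ contain each agent independently with probability $p$. Call an agent *blocked* if she reviews an earlier member of $S$. Let $J$ be the set of unblocked members of $S$. Define

$$\pi_x(T)=\Pr\big[x\text{ is unblocked and fewer than }h\text{ members of }J\cap T\text{ precede }x\big].$$

An unblocked agent reviews no earlier member of $J$, so $\pi_x(T)$ depends only on $T\setminus N_x$. The event in the definition is independent of whether $x\in S$. Hence $p\,\pi_x(T)$ is the probability that $x$ is one of the first $h$ members of $J\cap T$, and

$$\pi(T)=\frac1p\,\mathbb E\min\{h,|J\cap T|\}.\tag{10}$$

This proves (a).

For (b), let $d(y)$ be the number of members of $T$ who come after $y$ and review $y$. Then $d(y)\le\Delta$ and $\sum_yd(y)\le\Delta|T|$. The number $B$ of blocked members of $T$ is at most $\sum_{y\in S}d(y)$. Since $e^z\le1+2z$ on $[0,1]$,

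$$\mathbb E\,e^{B/\Delta}\le\prod_y\Big(1+\frac{2p\,d(y)}{\Delta}\Big)\le e^{2p|T|}.$$

By Markov's inequality, $\Pr[B\ge|T|/6]\le e^{2p|T|-|T|/(6\Delta)}\le e^{-p|T|}$.

Now generate $S$ along the order. When an agent is reached, we already know whether she is blocked. For the unblocked members of $T$, decide membership in $S$ by the successive terms of an infinite sequence of independent $p$-coins. Let $X$ be the number of successes among its first $\lceil5|T|/6\rceil$ terms. If $B<|T|/6$, then $|J\cap T|\ge X$. By the Chernoff bound,

$$\Pr\big[X<\tfrac23p|T|\big]\le\Pr\big[X\le\tfrac45\mathbb EX\big]\le e^{-\mathbb EX/50}\le e^{-p|T|/60}.$$

Since $p|T|\ge2h/3$, we conclude that $|J\cap T|\ge\frac23p|T|$ except with probability at most $2e^{-h/90}$. Now (b) follows from (10). ∎

The last rule supplies the correct dependence on $\alpha$ when $\alpha$ is small. It divides the quota exactly, and only a tiny part of the quota falls on the top agents.

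**Proposition 9.** *Let $k=n-L$, and suppose $h=\lfloor n/(480\Delta)\rfloor\ge2$. There is a blind rule with error at most $L/2+L(28k/n)^h$.*

*Proof.* Let $V$ be the set of agents with in-degree at most $10\Delta$, so that $|V|\ge0.9n$. Draw $4h$ *jurors* one after another. Each is uniform among the agents of $V$ who have not been drawn and have no edge to or from an earlier juror. A juror excludes at most $12\Delta$ agents, so every draw is uniform over at least $0.9n-48h\Delta\ge0.8n$ agents.

*Mark* the $3h$ jurors with the lowest scores, breaking ties by index, and put

$$\rho_x=\frac{L}{6h}\Pr[x\text{ is marked}].$$

Then $\sum_x\rho_x=L/2$. An agent is a juror with probability at most $5h/n$, so $\rho_x\le1$. Jurors do not review each other, so $\rho_x$ does not depend on the scores in $N_x$. The rule rejects the plainly unworthy agents, and rejects any other agent $x$ with probability $\rho_x$.

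If $|U|\le L-\Delta$, the error is at most $L/2$ by (9). Otherwise, let $W=N\setminus U$ and $\omega=|W|/n$, so that $0\le\omega n-k<\Delta$. The error is at most

$$|U|-\sum_{x\in U}\rho_x+\sum_{x\in W}\rho_x=\frac L2-(\omega n-k)+2\sum_{x\in W}\rho_x .$$

If a worthy juror is marked, then the $h$ unmarked jurors are all worthy. The probability that there are at least $h$ worthy jurors is at most $\binom{4h}{h}(5\omega/4)^h\le(14\omega)^h$. Hence $2\sum_{x\in W}\rho_x\le L(14\omega)^h$.

If $\omega n\le2k$, this gives the claimed bound. If $\omega n>2k$, then $\omega n/2<\omega n-k<\Delta\le n/960$, so $\omega<1/480$. In that case

$$L(14\omega)^h\le196\,\omega^2n\le\omega n/2<\omega n-k,$$

and the error is at most $L/2$. ∎

## 5 Conclusions

We draw two conclusions about probabilistic IC classification with real-valued reviews.

1. A light reviewing load is almost free, but never entirely so. For fixed $\alpha$, its price is $e^{-\Theta(1/\delta)}$.
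2. At the heavy loads of Theorem 2, a simple rule is exactly optimal. It rejects the plainly unworthy agents and tosses a biased coin for the other agents who appear to be near the bottom.

Several questions remain open. The two constants in the exponent of Theorem 1 are far apart, and we do not know whether $\delta\ln(\alpha-Q(\alpha,\delta))$ converges as $\delta\to0$. We have not determined $Q$ between the loads of Theorem 2. Lemma 3 needs a fine rating scale, so a fixed scale, such as five stars, might allow a better quality. Finally, we do not know whether a deterministic mechanism can achieve a price of $o(\delta)$.

## References

[1] N. Alon, F. Fischer, A. Procaccia and M. Tennenholtz, *Sum of us: strategyproof selection from the selectors*, TARK 2011, 101–110.

[2] H. Aziz, O. Lev, N. Mattei, J. S. Rosenschein and T. Walsh, *Strategyproof peer selection using randomization, partitioning, and apportionment*, Artificial Intelligence 275 (2019). arXiv:1604.03632.

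[3] Y. Babichenko, O. Dean and M. Tennenholtz, *Incentive-compatible classification*, AAAI 2020. arXiv:1911.08849.

[4] T. M. Cover, *Pick the largest number*, in Open Problems in Communication and Computation, Springer, 1987.

[5] F. Fischer and M. Klimm, *Optimal impartial selection*, SIAM Journal on Computing 44 (2015), 1263–1285.

[6] M. Guo and V. Conitzer, *Worst-case optimal redistribution of VCG payments in multi-unit auctions*, Games and Economic Behavior 67 (2009), 69–98.

[7] D. Kurokawa, O. Lev, J. Morgenstern and A. D. Procaccia, *Impartial peer review*, IJCAI 2015.

[8] N. Mattei, P. Turrini and S. Zhydkov, *PeerNomination: relaxing exactness for increased accuracy in peer selection*, IJCAI 2020. arXiv:2004.14939.

[9] D. W. Matula and L. L. Beck, *Smallest-last ordering and clustering and graph coloring algorithms*, Journal of the ACM 30 (1983), 417–427.

[10] H. Moulin, *Almost budget-balanced VCG mechanisms to assign multiple objects*, Journal of Economic Theory 144 (2009), 96–119.

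[11] M. Walker, *On the nonexistence of a dominant strategy mechanism for making optimal public decisions*, Econometrica 48 (1980), 1521–1540.

[12] Y. Xu, H. Zhao, X. Shi, J. Zhang and N. B. Shah, *On strategyproof conference peer review*, arXiv:1806.06266.
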